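\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Spw}{\Sigma_{\mathrm{pw}}}
\newcommand{\Sqmi}{\Sigma_{\mathrm{qmi}}}
\newcommand{\Sdir}{\Sigma_{\mathrm{dir}}}
\newcommand{\wb}{\bar w}

\title{\bf Data-Driven Control of Rational Systems:\\ Limits on the Certifiable Region of Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
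Controllers for unknown rational systems can be designed from noisy data by clearing denominators and stabilizing every consistent model.
We determine what any such method can certify when the degrees of numerators and denominator are all over-approximated by $\delta$, the states are sampled in a ball of radius $R$ in $\R^n$, and the noise satisfies its bound strictly.
For $\delta\geq2$, no finite data set certifies global asymptotic stabilization, and no ball at all is certified if the noise enters the rational dynamics directly.
For noise in the cleared equation and $\delta$ a positive multiple of four, a pointwise noise bound certifies a ball of radius at most $R\sin(\pi/\delta)$.
For $\delta\geq4$, the usual quadratic noise bound certifies a radius of order at most $R/(\delta\sqrt{ns})$, where $s$ is the factor by which the bound exceeds the actual noise.
These limits hold for every controller, data length, and positive noise bound.
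For plants with a stabilizing feedback and Lyapunov function $\|x\|^2$, a random experiment attains the first radius exactly and the second up to an absolute constant, in the limit of many samples and small noise.
We also give plants of exactly known degree $d$ for which the radius is $O(R/d)$, unless the noise bound is exponentially small in $d$ or tight within a factor of two.
\end{abstract}

\section{Introduction}
Noisy data do not determine a dynamical system uniquely.
A data-driven controller therefore has a worst-case guarantee only if it works for all systems that explain the data~\cite{informativity}.
When a design condition is infeasible, one would like to know whether a better Lyapunov function, a better controller, or a better experiment could succeed.

For linear systems, the matrix S-lemma gives exact conditions for quadratic stabilization when the noise is described by a quadratic matrix inequality (QMI)~\cite{slemma}, and~\cite{tradeoffs} compares this description with pointwise bounds.
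Polynomial systems are treated with sum-of-squares techniques in~\cite{guo,dai,huang}.
Str\"asser, Berberich, and Allg\"ower~\cite{source} extend this line of work to rational systems.
They multiply the dynamics by the unknown denominator, which makes the data equation linear in all parameters, and derive a sufficient condition for global stabilization.
They allow the monomial bases to be over-approximated, and they name other noise scenarios as an open issue.
Limits that apply to all methods are known for linear systems, see, e.g.,~\cite{tsiamis,peregudin}.
We are not aware of earlier limits on the region of attraction that can be certified for rational systems.

The mechanism behind our results is familiar in rational approximation.
Overestimating the degrees produces nearly cancelling poles and zeros, called Froissart doublets~\cite{gonnet}, and~\cite{beckermann} relates their absence to the conditioning of Sylvester matrices.
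In data-driven control, \cite{sasfi} points out that polynomial multiples of an implicit system equation also vanish on exact data.
There, the multiples are redundant equations for the same system.
With noise, a small perturbation of such a multiple can describe a different system that cannot be stabilized.
The question is then how close to the origin the data allow a multiplier to vanish.

We answer this question in the setting of~\cite{source}, with noise in every state equation.
Let the degrees be over-approximated by $\delta$, and let the sampled states have norm at most $R$.
Under a pointwise bound on the error in the cleared equation, the best certifiable radius is $R\sin(\pi/\delta)$ for $\delta=4,8,12,\dots$.
Under the QMI used in the examples of~\cite{source}, it has order $R/(\delta\sqrt{ns})$ for $\delta\geq4$, where $s$ measures the slack of the noise bound.
For noise entering the rational dynamics directly, it is zero once $\delta\geq2$.
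The upper bounds hold for arbitrary data whose noise satisfies its bound strictly.
The matching lower bounds hold for a random experiment with many samples and small noise, under a quadratic stabilizability assumption.
In the same limit, every radius can be certified if $\delta\leq1$, which includes all polynomial model classes.
Thus, over-approximating a rational system has a cost that does not vanish with the noise.

\emph{Outline:}
Section~\ref{sec:prelim} defines the certifiable radius and collects classical facts on polynomials.
Section~\ref{sec:main} proves the upper and lower bounds.
Section~\ref{sec:exact} shows that the obstruction can persist when the degrees are known, and Section~\ref{sec:conclusion} summarizes.

\emph{Notation:}
The Euclidean norm is $\|\cdot\|$, and $\B_r$ is the closed ball of radius $r$ around the origin, with the dimension given by the context.
Degrees are total degrees, the degree of a matrix is the largest degree of an entry, and $\deg0=-\infty$.
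The symbols $\preceq$ and $\prec$ refer to the semidefinite order, and $T_i$ is the Chebyshev polynomial of the first kind of degree $i$.

\section{Preliminaries}\label{sec:prelim}
We first describe the models and the noise (Section~\ref{sec:setting}) and then the tools from approximation theory (Section~\ref{sec:tools}).

\subsection{Problem setting}\label{sec:setting}
Fix degree bounds $d_p,d_a,d_b$.
Let $\cV$ be the finite-dimensional vector space of triples $\theta=(p,a,b)$ with $p\in\R[x]$, $a\in\R[x]^n$, $b\in\R[x]^{n\times m}$ of degrees at most $d_p,d_a,d_b$, and $a(0)=0$.
We equip $\cV$ with any norm.
The model class is
\[
\Theta=\{\theta\in\cV\mid p(0)=1,\ p(x)>0\text{ for all }x\in\R^n\},
\]
and $\bar\Theta$ is defined in the same way with $p(x)\geq0$.
A model $\theta\in\Theta$ represents the system
\begin{equation}\label{eq:system}
\dot x=f(x)+g(x)u,\qquad f=a/p,\quad g=b/p.
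\end{equation}
This is the parametrization of~\cite{source} for bases containing all admissible monomials up to the given degrees.
The \emph{excess} of $\theta$ is
\[
\delta(\theta)=\min\{d_p-\deg p,\ d_a-\deg a,\ d_b-\deg b\}.
\]
In rational approximation, it is called the defect~\cite{beckermann}.
Polynomial model classes have $d_p=0$ and hence excess zero, however large $d_a$ and $d_b$ are.

The data are $\{x_k,\dot x_k,u_k\}_{k=1}^N$ with $x_k\in\B_R$.
The residual
\[
e_k(\theta)=p(x_k)\dot x_k-a(x_k)-b(x_k)u_k
\]
is linear in $\theta$.
For a noise bound $\wb>0$, we consider three sets of consistent models:
\begin{align*}
\Spw&=\{\theta\in\Theta\mid\|e_k(\theta)\|\leq\wb\text{ for all }k\},\\
\Sqmi&=\Big\{\theta\in\Theta\ \Big|\ \sum_{k=1}^Ne_k(\theta)e_k(\theta)^\top\preceq N\wb^2I\Big\},\\
\Sdir&=\{\theta\in\Theta\mid\|e_k(\theta)\|\leq\wb\,p(x_k)\text{ for all }k\}.
\end{align*}
The first set expresses a pointwise bound on the noise in the cleared equation.
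The second is its QMI relaxation, given by $B_w=I$, $Q_w=-I$, $S_w=0$, $R_w=\wb^2NI$ in the notation of~\cite{source}.
The consistent set in~\cite{source} contains $\Sqmi$, since it does not impose $p>0$.
The third set expresses $\|\dot x_k-f(x_k)-g(x_k)u_k\|\leq\wb$, i.e., a disturbance acting on~\eqref{eq:system} directly or an error in the measured derivative.

\begin{definition}[Certifiable radius]
For $\Sigma\subseteq\Theta$, let $\varrho(\Sigma)$ be the supremum of all $r>0$ for which there is a locally Lipschitz feedback $u=\kappa(x)$ such that, for every $\theta\in\Sigma$, the origin of~\eqref{eq:system} is asymptotically stable and attracts $\B_r$.
If there is no such $r$, then $\varrho(\Sigma)=0$.
\end{definition}

The restriction to static feedback plays no role in our upper bounds, which exhibit states that no input can steer to the origin.

\subsection{Polynomial inequalities}\label{sec:tools}
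We use the following classical result, see~\cite[Sec.~5.1]{borwein}.

\begin{proposition}[Bernstein--Szeg\H{o} inequality]\label{prop:bernstein}
If $T$ is a real trigonometric polynomial of degree at most $d$ with $|T|\leq1$, then $(T')^2+d^2T^2\leq d^2$.
\end{proposition}

For $x\in\B_R$, write $\|x\|=R\sin\varphi$ with $\varphi\in[0,\pi/2]$.
Then $\cos(2l\varphi)=T_l(1-2\|x\|^2/R^2)$ is a polynomial in $x$ of degree $2l$.
Hence, for odd $j$,
\begin{equation}\label{eq:radial}
\begin{aligned}
C_j(x)&=\cos(j\varphi)\cos\varphi=\tfrac12\cos((j+1)\varphi)+\tfrac12\cos((j-1)\varphi),\\
S_j(x)&=\frac{\sin(j\varphi)}{\sin\varphi}=1+2\sum_{l=1}^{(j-1)/2}\cos(2l\varphi)
\end{aligned}
\end{equation}
are polynomials in $x$ of degrees $j+1$ and $j-1$.

We need two more standard facts.
First, the Chebyshev differential equation gives $T_i^{(\ell+2)}(0)=(\ell^2-i^2)T_i^{(\ell)}(0)$.
Since $|T_i(0)|\leq1$ and $|T_i'(0)|\leq i$, it follows that
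\begin{equation}\label{eq:cheb}
|T_i^{(\ell)}(0)|\leq i^\ell,\qquad\ell\geq1.
\end{equation}
Second, let $\omega$ be uniform on the unit sphere of $\R^n$.
Every homogeneous polynomial $H$ of degree $\ell$ satisfies
\begin{equation}\label{eq:sphere}
|H(x)|\leq n^{\ell/2}\|x\|^\ell\big(\E H(\omega)^2\big)^{1/2}.
\end{equation}
Indeed, these polynomials form an orthogonally invariant space of dimension at most $n^\ell$.
The sum of squares of an orthonormal basis is therefore constant on the sphere and equal to the dimension, and the Cauchy--Schwarz inequality gives~\eqref{eq:sphere}.

\section{The certifiable radius for over-approximated bases}\label{sec:main}
Section~\ref{sec:wall} constructs consistent systems that cannot be stabilized.
Section~\ref{sec:upper} turns this construction into upper bounds, and Section~\ref{sec:lower} gives an experiment that attains them.

\subsection{Consistent systems with a wall}\label{sec:wall}
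The excess can be used to stop the dynamics on the zero set of a polynomial $h$.
We call this set a \emph{wall}.

\begin{lemma}\label{lem:wall}
Let $\theta=(p,a,b)\in\Theta$, and let $h\in\R[x]$ satisfy $h(0)=1$ and $2\deg h\leq\delta(\theta)$.
For $\eta>0$, define
\begin{equation}\label{eq:wall}
\theta_\eta=\frac1{1+\eta}\big((h^2+\eta)p,\ h^2a,\ h^2b\big).
\end{equation}
Then $\theta_\eta\in\Theta$, and $e_k(\theta_\eta)\to h(x_k)^2e_k(\theta)$ as $\eta\to0$.
Under any locally integrable input, no solution of $\theta_\eta$ with $h(x(0))\leq0$ converges to the origin.
\end{lemma}

\begin{proof}
The degree bounds, the normalization, and the positivity of the denominator hold by construction.
The residuals converge because $\theta_\eta\to h^2\theta$ and $e_k$ is linear.
The dynamics of $\theta_\eta$ are
\[
\dot x=\frac{h(x)^2}{h(x)^2+\eta}\big(f(x)+g(x)u\big),
\]
so every zero of $h$ is a rest point for every input.
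By uniqueness of solutions, a solution that meets $\{h=0\}$ is constant.
Hence $\{h\leq0\}$ is invariant.
It is closed and does not contain the origin.
\end{proof}

Consequently, if $\theta_\eta\in\Sigma$ for some $\eta>0$ and $h$ has a zero in $\B_r$, then $\varrho(\Sigma)\leq r$.

\begin{example}\label{ex:integrator}
Consider the scalar integrator with data $\dot x_k=u_k+w_k$, where $|x_k|\leq1$, $|u_k|\leq1$, and $|w_k|\leq\wb/2$.
Let $d_p=d_a=d_b=4$ and $h=1-2x^2$.
The residual of~\eqref{eq:wall} is
\[
\frac{(h(x_k)^2+\eta)w_k+\eta u_k}{1+\eta},
\]
which has modulus at most $|w_k|+\eta$.
For $\eta=\wb/2$, the system
\[
\dot x=\frac{(1-2x^2)^2}{(1-2x^2)^2+\eta}\,u
\]
thus belongs to $\Spw$ for every such data set, even if there are samples on the wall.
It cannot be steered to the origin from $|x|\geq1/\sqrt2$.
\end{example}

\subsection{Upper bounds for arbitrary data}\label{sec:upper}
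We now place the wall as close to the origin as the noise bound permits.
The data may come from trajectories or from an adaptive experiment.
The model $\theta$ below is typically the true system, but this is not required.

\begin{theorem}\label{thm:upper}
Let $x_k\in\B_R$ for all $k$, let $\theta=(p,a,b)\in\Theta$ have excess at least $\delta\in\mathbb N$, and set $w_k=e_k(\theta)$.
\begin{enumerate}[(i)]
\item Let $\delta\geq2$. If $\|w_k\|<\wb$ for all $k$, then $\varrho(\Spw)<\infty$. If $\sum_kw_kw_k^\top\prec N\wb^2I$, then $\varrho(\Sqmi)<\infty$.
\item If $\delta\geq4$ and $\|w_k\|<\wb$ for all $k$, then
\[
\varrho(\Spw)\leq R\sin\frac{\pi}{4\lfloor\delta/4\rfloor}.
\]
\item If $\delta\geq4$ and $\sum_k\|w_k\|^2<N\wb^2/s^2$ for some $s\geq1$, then
\[
\varrho(\Sqmi)\leq\frac{13R}{\delta\sqrt{ns}}.
\]
\item If $\delta\geq2$ and $\|w_k\|<\wb\,p(x_k)$ for all $k$, then $\varrho(\Sdir)=0$.
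\end{enumerate}
\end{theorem}

\begin{proof}
In each case, we choose $h$ such that the relevant noise bound holds strictly in the limit $\eta\to0$.
Then $\theta_\eta$ is consistent for small $\eta$, and Lemma~\ref{lem:wall} applies.

(i) Take $h=1-v^\top x/t$ with a unit vector $v$.
As $t\to\infty$, we have $h(x_k)^2w_k\to w_k$ for all $k$, so the strict bound holds for some finite $t$.

(ii) Take $h=\cos(2l\varphi)$ with $l=\lfloor\delta/4\rfloor$.
Then $2\deg h=4l\leq\delta$, $h(0)=1$, and $|h|\leq1$ on $\B_R$, so $\|h(x_k)^2w_k\|<\wb$.
The polynomial $h$ vanishes on the sphere of radius $R\sin(\pi/(4l))$.

(iii) Let $j=2\lfloor\delta/4\rfloor-1$, which is odd and satisfies $j\geq\delta/7$, and let $\gamma=\sqrt{ns/3}$.
For a unit vector $v$, define
\[
h_v(x)=C_j(x)-\gamma\,\frac{v^\top x}{R}\,S_j(x).
\]
By~\eqref{eq:radial}, $h_v(0)=1$ and $2\deg h_v\leq2(j+1)\leq\delta$.
At $x=R\sin\varphi\,\omega$ with $\|\omega\|=1$, we have
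\[
h_v(x)=C_j(x)-\gamma\,(v^\top\omega)\sin(j\varphi).
\]
Let $v$ be uniform on the unit sphere.
The odd moments of $v^\top\omega$ vanish, and its second and fourth moments are $1/n$ and $3/(n(n+2))$.
Hence, for every $x\in\B_R$,
\begin{equation}\label{eq:average}
\begin{aligned}
\E_v\,h_v(x)^4&=C_j(x)^4+2sC_j(x)^2\sin^2(j\varphi)+\frac{s^2n}{3(n+2)}\sin^4(j\varphi)\\
&\leq\big(C_j(x)^2+s\sin^2(j\varphi)\big)^2\leq s^2,
\end{aligned}
\end{equation}
where the last step uses $C_j(x)^2\leq\cos^2(j\varphi)$ and $s\geq1$.
Some $v$ therefore satisfies
\[
\sum_k\|h_v(x_k)^2w_k\|^2\leq s^2\sum_k\|w_k\|^2<N\wb^2.
\]
The trace of a positive semidefinite matrix bounds its eigenvalues, so the QMI holds strictly.

It remains to locate a zero of $h_v$.
At $\omega=v$ and $\varphi=\arctan(1/\gamma)/j$, we have $\gamma\sin(j\varphi)=\cos(j\varphi)>0$ and thus $h_v=\cos(j\varphi)(\cos\varphi-1)\leq0$.
Since $h_v(0)=1$, there is a zero of norm at most
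\begin{equation}\label{eq:zero}
\frac{R}{j\gamma}\leq\frac{7\sqrt3\,R}{\delta\sqrt{ns}},
\end{equation}
and $7\sqrt3<13$.

(iv) Take $h=1-v^\top x/t$ with a unit vector $v$ and any $t>0$ different from all $v^\top x_k$.
Then $h(x_k)\neq0$, so the quotient of $e_k(\theta_\eta)$ and the denominator of $\theta_\eta$ at $x_k$ tends to $w_k/p(x_k)$.
Thus $\varrho(\Sdir)\leq t$, and $t$ can be arbitrarily small.
\end{proof}

The proof of (i) works for any noise set that contains the actual noise in its interior.
The global asymptotic stabilization condition of~\cite{source} remains sufficient under over-approximation.
However, for $\delta\geq2$, $B_w=I$, and a strictly satisfied noise bound, neither it nor any other sufficient condition can be feasible.

By (iii), cleaner data can certify less when $\wb$ is held fixed.
The reason is that the multiplier $h^2$ is penalized only through its product with the actual noise.
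Part (iv) concerns the noise scenario left open in~\cite{source}, and it carries over to every relaxation of the pointwise bound defining $\Sdir$.

\begin{remark}
One might exclude walls by assuming that the plant is stabilizable, as is done for linear systems in~\cite{shakouri}.
If $g(x)$ has full row rank everywhere and $d_a>\deg b$, this does not improve the bounds on $\varrho$.
For $L\in\R^{m\times n}$, replace~\eqref{eq:wall} by
\[
\frac1{1+\eta}\big((h^2+\eta)p,\ (h^2+\eta)a+\eta\,bLx,\ (h^2+\eta)b\big).
\]
This model also tends to $h^2\theta$ and is therefore consistent for small $\eta$.
Its dynamics $\dot x=f+g\,(u+\eta Lx/(h^2+\eta))$ are feedback equivalent to those of $\theta$.
Given a feedback $\kappa$ and a zero $z$ of $h$, choose $L$ such that $f(z)+g(z)(\kappa(z)+Lz)=0$.
Then $z\neq0$ is a closed-loop equilibrium.
\end{remark}

\subsection{Matching lower bounds}\label{sec:lower}
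Next, we show that walls are the only obstruction in the limit of many samples and small noise.
Let $\theta_0=(p_0,a_0,b_0)\in\Theta$ be the true system, and let $\delta=\delta(\theta_0)$.

\begin{assumption}\label{ass:plant}
The polynomial $p_0$ and the entries of $a_0$ and $b_0$ have no nonconstant common factor.
There is a locally Lipschitz feedback $\kappa$ with $\kappa(0)=0$ such that, for every $r>0$ and some $c=c(r)>0$,
\[
x^\top\big(a_0(x)+b_0(x)\kappa(x)\big)\leq-c\|x\|^2\qquad\text{for all }x\in\B_r.
\]
\end{assumption}

The first part says that $\theta_0$ is written in lowest terms.
After a linear change of coordinates, the second part holds for every plant with a quadratic certificate of asymptotic stability of the kind sought in~\cite{source}.

The experiment is as follows.
Let $j$ be the odd number in $\{\delta,\delta+1\}$.
Let $\mu$ be the law of $R\sin\varphi\,\omega$, where $\omega$ is uniform on the unit sphere and $\varphi$ is independent of $\omega$ with the Fej\'er density
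\begin{equation}\label{eq:fejer}
\frac1{\pi j}\left(\frac{\sin(j\varphi)}{\sin\varphi}\right)^2,\qquad|\varphi|\leq\frac\pi2.
\end{equation}
This density has mass one by~\eqref{eq:radial}, and the support of $\mu$ is $\B_R$.
We draw $x_k$ from $\mu$, $u_k$ uniformly from $\B_1$, and $\nu_k\in\R^n$ from a fixed distribution with bounded support, all independently.
The noise $w_k=e_k(\theta_0)$ is the multiple of $\nu_k$ specified below.
We say that a statement holds \emph{in the limit} if there is $\wb_0>0$ such that, for every $\wb\in(0,\wb_0]$, it holds almost surely for all sufficiently large $N$.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass:plant} holds and that the data come from this experiment.
\begin{enumerate}[(i)]
\item Let $w_k=\wb\nu_k$ with $\nu_k$ uniform on $\B_1$.
Fix $r<R\sin(\pi/\delta)$ if $\delta\geq4$, and any $r<\infty$ if $\delta\leq3$.
Then $\varrho(\Spw)\geq r$ in the limit.
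\item Let $w_k=\wb\nu_k$, where $\nu_k$ has mean zero and its covariance $\Gamma$ has largest eigenvalue $1/s^2$ with $s>1$.
If $\delta\geq4$, then, in the limit,
\[
\frac{R}{3\delta\sqrt{ns}}\leq\varrho(\Sqmi)\leq\frac{13R}{\delta\sqrt{ns}}.
\]
If $\delta\leq1$, then $\varrho(\Sqmi)\geq r$ in the limit for every fixed $r<\infty$.
\item Let $w_k=\wb\,p_0(x_k)\nu_k$ with $\|\nu_k\|\leq1$.
If $\delta\leq1$, then $\varrho(\Sdir)\geq r$ in the limit for every fixed $r<\infty$.
\end{enumerate}
\end{theorem}

The proof has two ingredients.
Lemma~\ref{lem:cofactor} identifies the models that survive as the noise vanishes, namely polynomial multiples of $\theta_0$.
Lemma~\ref{lem:zerofree} shows that the admissible multipliers have no zeros near the origin.
For $\theta\in\cV$, define
\[
q_\theta=p/p_0,\qquad\Delta_\theta(x,u)=q_\theta(x)\big(a_0(x)+b_0(x)u\big)-a(x)-b(x)u,
\]
so that
\begin{equation}\label{eq:split}
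e_k(\theta)=\Delta_\theta(x_k,u_k)+q_\theta(x_k)w_k.
\end{equation}
The linear map sending $\theta$ to the restriction of $(q_\theta,\Delta_\theta)$ to $\B_R\times\B_1$ is injective.

\begin{lemma}\label{lem:cofactor}
Under Assumption~\ref{ass:plant}, if $\Delta_\theta=0$ on $\B_R\times\B_1$, then $q_\theta$ is a polynomial of degree at most $\delta$ and $\theta=q_\theta\theta_0$.
\end{lemma}

\begin{proof}
The hypothesis gives the polynomial identities $pa_0=p_0a$ and $pb_0=p_0b$.
Each irreducible factor of $p_0$ fails to divide some entry of $a_0$ or $b_0$.
By unique factorization, it divides $p$ at least as often as it divides $p_0$.
Hence $q_\theta$ is a polynomial and $\theta=q_\theta\theta_0$.
The degree bounds of $\cV$ give $\deg q_\theta\leq\delta$.
\end{proof}

\begin{lemma}\label{lem:zerofree}
Let $q\in\R[x]$ satisfy $\deg q\leq\delta$, $q(0)=1$, and $q\geq0$ on $\R^n$.
\begin{enumerate}[(a)]
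\item If $\delta\leq1$, or if $\delta\leq3$ and $q\leq1$ on $\B_R$, then $q=1$.
\item If $\delta\geq4$ and $q\leq1$ on $\B_R$, then $q(x)>0$ for $\|x\|<R\sin(\pi/\delta)$.
\item If $\delta\geq2$ and $\int q^2\,d\mu\leq s^2$ with $s\geq1$, then $q(x)>0$ for $\|x\|\leq R/(3\delta\sqrt{ns})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A nonzero nonnegative polynomial has even degree.
A nonnegative quadratic is convex, so it is constant if it has a local maximum.

(b) For a unit vector $v$, the function $T(\varphi)=2q(R\sin\varphi\,v)-1$ is a trigonometric polynomial of degree at most $\delta$ with $|T|\leq1$ and $T(0)=1$.
By Proposition~\ref{prop:bernstein}, the derivative of $\arccos T$ has modulus at most $\delta$ wherever $|T|<1$.
Thus $T(\varphi)=-1$ requires $|\varphi|\geq\pi/\delta$.

(c) Let $Q=qS_j/j$ with $j$ as in~\eqref{eq:fejer}.
Then $Q(0)=1$ and $\deg Q\leq D:=\delta+j-1$.
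Since $\delta\leq j\leq\delta+1$, we have $D\leq2\delta$ and $2D+1\leq4j$.
For a unit vector $\omega$, expand
\[
Q(Rt\omega)=\sum_{i=0}^Dc_i(\omega)T_i(t).
\]
The orthogonality of the Chebyshev polynomials and~\eqref{eq:fejer} give
\[
\E_\omega\Big[c_0^2+\frac12\sum_{i=1}^Dc_i^2\Big]
=\E_\omega\,\frac1\pi\int_{-\pi/2}^{\pi/2}Q(R\sin\varphi\,\omega)^2\,d\varphi
=\frac1j\int q^2\,d\mu\leq\frac{s^2}j.
\]
By the Cauchy--Schwarz inequality, $\E_\omega(\sum_i|c_i|)^2\leq(2D+1)s^2/j\leq4s^2$.

Let $Q_\ell$ be the homogeneous part of $Q$ of degree $\ell$.
Differentiating the expansion at $t=0$ gives $\ell!R^\ell Q_\ell(\omega)=\sum_ic_i(\omega)T_i^{(\ell)}(0)$.
By~\eqref{eq:cheb}, we obtain $(\E Q_\ell(\omega)^2)^{1/2}\leq2s(D/R)^\ell/\ell!$ for $\ell\geq1$.
Then~\eqref{eq:sphere} yields
\begin{equation}\label{eq:homogeneous}
|Q_\ell(x)|\leq2s\,\frac{y^\ell}{\ell!},\qquad y=\frac{\sqrt n\,D\|x\|}{R}.
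\end{equation}

Suppose that $q(x)=0$.
Since $q\geq0$, also $\nabla q(x)=0$.
Hence $\sum_\ell Q_\ell(x)=Q(x)=0$ and $\sum_\ell\ell Q_\ell(x)=x^\top\nabla Q(x)=0$.
Subtracting these identities and using $Q_0=1$ and~\eqref{eq:homogeneous}, we find
\[
1=\sum_{\ell\geq2}(\ell-1)Q_\ell(x)\leq2s\sum_{\ell\geq2}\frac{y^\ell}{\ell\,(\ell-2)!}\leq sy^2e^y.
\]
If $\|x\|\leq R/(3\delta\sqrt{ns})$, then $y\leq2/(3\sqrt s)$ and the right-hand side is at most $\frac49e^{2/3}<1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r>0$ be the radius to be certified.
With $\kappa$ from Assumption~\ref{ass:plant}, define
\[
\cU=\{\theta\in\cV\mid x^\top(a(x)+b(x)\kappa(x))\leq-c\|x\|^2\text{ on }\B_r\text{ for some }c>0\}.
\]
Since $a(0)=0$ and $\kappa(0)=0$, there is a constant $C$ with $\|a(x)+b(x)\kappa(x)\|\leq C\|\theta\|\|x\|$ for all $\theta\in\cV$ and $x\in\B_r$.
Therefore $\cU$ is an open cone.
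It contains $q\theta_0$ whenever $\deg q\leq\delta$ and $q>0$ on $\B_r$.
If $\Sigma\subseteq\Theta\cap\cU$, then $\|x\|^2$ is a common Lyapunov function on $\B_r$, and $\varrho(\Sigma)\geq r$.
To establish this inclusion, we repeatedly use the following fact: if the intersection of nested compact sets lies in $\cU$, then one of the sets does.

(i) \textbf{Pointwise bound.}
Let
\[
K(\wb)=\{\theta\in\bar\Theta\mid\|\Delta_\theta(x,u)\|\leq\wb\,(1-q_\theta(x))\text{ on }\B_R\times\B_1\}.
\]
Its elements satisfy $0\leq q_\theta\leq1$ and $\|\Delta_\theta\|\leq\wb$ on $\B_R\times\B_1$.
Hence $K(\wb)$ is compact and shrinks as $\wb$ decreases.
By Lemma~\ref{lem:cofactor}, every element of $\bigcap_{\wb>0}K(\wb)$ equals $q\theta_0$ with $q$ as in Lemma~\ref{lem:zerofree}(a) or (b), so it lies in $\cU$.
Thus $K(\wb)\subseteq\cU$ for all small $\wb$.

Fix such a $\wb$, and let $F_N=\{\theta\in\bar\Theta\mid\|e_k(\theta)\|\leq\wb,\ k\leq N\}\supseteq\Spw$.
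Almost surely, the points $(x_k,u_k,w_k)$ are dense in $\B_R\times\B_1\times\B_{\wb}$.
By~\eqref{eq:split}, the linear maps $e_k$ then have trivial common kernel on $\cV$.
The same holds for finitely many of them, so $F_N$ is compact for large $N$.
For $\theta\in\bar\Theta$, we have
\[
\max_{\|w\|\leq\wb}\|\Delta_\theta+q_\theta w\|=\|\Delta_\theta\|+q_\theta\wb.
\]
Density therefore gives $\bigcap_NF_N=K(\wb)\subseteq\cU$, and so $F_N\subseteq\cU$ for large $N$.

(ii) \textbf{Quadratic bound.}
Taking expectations over one sample $(x,u)$, let
\[
K(\wb)=\{\theta\in\bar\Theta\mid\E\|\Delta_\theta\|^2\leq n\wb^2,\ \E q_\theta^2\leq s^2\}.
\]
These sets are compact and nested.
By Lemma~\ref{lem:cofactor} and Lemma~\ref{lem:zerofree}(a) or (c), their intersection lies in $\cU$.
Fix $\wb$ small enough that $K(\wb)\subseteq\cU$.

The entries of $J_N(\theta)=\frac1N\sum_ke_k(\theta)e_k(\theta)^\top$ are quadratic forms on $\cV$.
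By~\eqref{eq:split}, independence, and the strong law of large numbers, their coefficients converge almost surely to those of
\[
J(\theta)=\E[\Delta_\theta\Delta_\theta^\top]+\wb^2\,\E[q_\theta^2]\,\Gamma.
\]
The form $\operatorname{tr}J$ is positive definite, so the sets $\Sqmi$ are uniformly bounded for large $N$.
Suppose that $\Sqmi\not\subseteq\cU$ for infinitely many $N$.
Elements of $\Sqmi\setminus\cU$ then accumulate, as $N\to\infty$, at some $\theta\in\bar\Theta\setminus\cU$ with $J(\theta)\preceq\wb^2I$.
The trace of this inequality gives $\E\|\Delta_\theta\|^2\leq n\wb^2$, and testing it with a top eigenvector of $\Gamma$ gives $\E q_\theta^2\leq s^2$.
Thus $\theta\in K(\wb)\subseteq\cU$, a contradiction.

For the upper bound, choose $s'\in[1,s)$ with $7\sqrt3/\sqrt{s'}\leq13/\sqrt s$.
Construct $h_v$ as in the proof of Theorem~\ref{thm:upper}(iii), with $s'$ in place of $s$.
By~\eqref{eq:average}, some $v$ satisfies $\int h_v^4\,d\mu\leq s'^2$.
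Almost surely,
\[
\frac1N\sum_kh_v(x_k)^4w_kw_k^\top\to\wb^2\,\Gamma\int h_v^4\,d\mu\prec\wb^2I,
\]
and Lemma~\ref{lem:wall} and~\eqref{eq:zero} give the claim.

(iii) \textbf{Direct noise.}
By~\eqref{eq:split}, for every $\theta\in\Sdir$, the normalized model $\theta/\|\theta\|$ lies in the compact set
\[
F_N=\{\theta\in\cV\mid\|\theta\|=1,\ p\geq0\text{ on }\R^n,\ \|\Delta_\theta(x_k,u_k)\|\leq2\wb\,p(x_k),\ k\leq N\}.
\]
Let $K(\wb)$ be the corresponding set with the last inequality imposed on all of $\B_R\times\B_1$.
By Lemma~\ref{lem:cofactor}, and since a nonnegative affine function is constant, $\bigcap_{\wb>0}K(\wb)=\{\theta_0/\|\theta_0\|\}\subseteq\cU$.
Hence $K(\wb)\subseteq\cU$ for small $\wb$.
Almost surely $\bigcap_NF_N=K(\wb)$, so $F_N\subseteq\cU$ for large $N$.
Since $\cU$ is a cone, $\Sqmi\subseteq\cU$.
\end{proof}

Uniform noise satisfies $\|w_k\|<\wb$ almost surely.
For $\delta=4,8,12,\dots$, Theorems~\ref{thm:upper}(ii) and~\ref{thm:lower}(i) therefore identify the optimal radius as exactly $R\sin(\pi/\delta)$.
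In particular, the radius $1/\sqrt2$ of Example~\ref{ex:integrator} is optimal for that model class.
Theorems~\ref{thm:upper}(iv) and~\ref{thm:lower}(iii) show that $\delta=2$ is the exact threshold for direct noise.

The upper bound in Theorem~\ref{thm:lower}(ii) does not use the form of $\mu$.
Hence no sampling distribution on $\B_R$ improves on~\eqref{eq:fejer} by more than an absolute constant.
For noise uniform on a ball, as in the examples of~\cite{source}, we have $\Gamma=I/(n+2)$ and $s=\sqrt{n+2}$.
For $\delta\geq4$, the same data then certify a radius of order $R/\delta$ through the pointwise bound, but only of order $R/(\delta n^{3/4})$ through the QMI.
This loss persists as $\wb\to0$.

Theorem~\ref{thm:lower} describes the information contained in the data.
It gives neither explicit values of $\wb_0$ and $N$ nor an efficient design algorithm.

\begin{remark}\label{rem:prior}
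Suppose that a valid lower bound $p\geq\varepsilon>0$ on $\B_r$ is known and is added to the model class.
In the proofs of (i) and (ii), all limiting multipliers are then positive on $\B_r$.
Hence $\B_r$ is certified in the limit for every $\delta$.
Positivity of the denominator alone does not suffice, since all models in Theorem~\ref{thm:upper} have it.
\end{remark}

\section{Beyond over-approximated bases}\label{sec:exact}
Knowing the degrees of the plant does not always avoid the obstruction.
One reason is that clearing denominators can itself create excess.
In~\cite{source}, $p$ is the product of the denominators of all $n(m+1)$ entries of $f$ and $g$.
Suppose that these entries share a denominator $c$, and that the bases contain all monomials up to the degrees of the cleared equation.
The model with denominator $c$ then has excess $(n(m+1)-1)\deg c$, which is already $6$ for $n=2$, $m=1$, and $\deg c=2$.
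If $c\geq c(0)=1$ on $\B_R$, its residuals are no larger than the noise, and Theorem~\ref{thm:upper} applies.

A second reason concerns plants with no excess at all.
Theorem~\ref{thm:upper} only requires some consistent model of large excess, and a Taylor approximation supplies one.

\begin{theorem}\label{thm:exact}
Let $d_p,d_a,d_b\geq d\geq8$, let $f,g$ describe the true system, and let $x_k\in\B_R$.
Suppose that, for every $k$, the function $\zeta\mapsto f(\zeta x_k)+g(\zeta x_k)u_k$ is holomorphic with norm at most $M$ on the complex disc $|\zeta|<2$, and that
\[
\|\dot x_k-f(x_k)-g(x_k)u_k\|\leq\wb/2.
\]
If $\wb>2^{1-\lfloor d/2\rfloor}M$, then
\[
\varrho(\Spw)\leq\frac{11R}{d},\qquad\varrho(\Sqmi)\leq\frac{26R}{d\sqrt n},\qquad\varrho(\Sdir)=0.
\]
\end{theorem}

\begin{proof}
Let $t=\lfloor d/2\rfloor$, and let $f_t,g_t$ be the Taylor polynomials of degree $t$ of $f,g$ at the origin.
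The model $\theta=(1,f_t,g_t)\in\Theta$ has excess at least $\delta=\lceil d/2\rceil\geq4$.
Cauchy's estimate in $\zeta$ gives
\[
\|e_k(\theta)\|\leq\frac{\wb}2+M\sum_{\ell>t}2^{-\ell}=\frac{\wb}2+2^{-t}M<\wb.
\]
Apply Theorem~\ref{thm:upper}(ii)--(iv) with $s=1$.
For the first bound, use $4\lfloor\delta/4\rfloor\geq4\delta/7\geq2d/7$ and $7\pi/2<11$.
\end{proof}

The next example shows that an unknown denominator can make the tolerable noise exponentially smaller, even if its degree is known.

\begin{example}
Let $d\geq18$ be even, and let $K_1,\dots,K_{d/2}\geq3$ be distinct.
Consider the scalar system with saturating kinetics
\[
\dot x=f(x)+u,\qquad f(x)=\frac2d\sum_{i=1}^{d/2}\frac{x^2}{K_i^2+x^2}.
\]
Here $p_0=b_0=\prod_i(1+x^2/K_i^2)\geq1$ and $a_0=p_0f$.
These polynomials have degree $d$ and no common factor, so $d_p=d_a=d_b=d$ gives excess zero.
Let $|x_k|\leq1$, $|u_k|\leq1$, and $|e_k(\theta_0)|\leq\wb/2$.
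Since $|f(\zeta)|\leq4/5$ for complex $|\zeta|\leq2$, Theorem~\ref{thm:exact} applies with $M=2$.
Thus
\[
\varrho(\Spw)\leq11/d\qquad\text{whenever }\wb>2^{2-d/2},
\]
and in particular for $\wb=1/(6d)$.

Now suppose that $p_0$ is known, and keep $\wb=1/(6d)$.
Choose a finite grid in $[-1,1]$ so fine that every polynomial of degree at most $d$ bounded by $3/2$ on the grid is bounded by $2$ on $[-1,1]$.
Sample each grid point with $u=1$ and $u=-1$.
If $(p_0,a,b)\in\Spw$, then $|a-a_0|$ and $|b-b_0|$ are at most $3\wb/2$ on the grid, and hence at most $2\wb$ on $[-1,1]$.
Applying Proposition~\ref{prop:bernstein} to $(a-a_0)(\sin\varphi)/(2\wb)$, which vanishes at $\varphi=0$, gives
\[
|a(x)-a_0(x)|\leq2\wb d\,|\arcsin x|\leq\pi\wb d|x|.
\]
Since $|f(x)|\leq|x|/6$ and $p_0\geq1$, the feedback $u=-x$ yields
\[
x\dot x\leq\big(-\tfrac56+(\pi d+2)\wb\big)x^2\leq-\tfrac14x^2\qquad\text{on }[-1,1].
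\]
The same data therefore certify the whole sampled interval if the denominator is known, and a radius of at most $11/d$ if only its degree is known.
\end{example}

\section{Conclusion}\label{sec:conclusion}
We bounded the region of attraction that noisy data can certify for a rational system with an unknown denominator.
If the noise satisfies its bound strictly, two excess degrees rule out global asymptotic stabilization, and they rule out every ball when the noise enters the dynamics directly.
For noise in the cleared equation and quadratically stabilizable plants as in Assumption~\ref{ass:plant}, the optimal radius is $R\sin(\pi/\delta)$ under a pointwise bound with $\delta=4,8,12,\dots$, and it has order $R/(\delta\sqrt{ns})$ under the standard QMI with $\delta\geq4$.
Richer controllers or Lyapunov functions cannot exceed these limits, whereas a known positive lower bound on the denominator removes the latter two.
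The exact pointwise radius for general $\delta$, the optimal constant for the QMI, and finite-sample versions of Theorem~\ref{thm:lower} remain open.

\end{document}
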